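# The Communication Cost of Equilibria in Strongly Monotone Many-Player Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms for games with shared constraints save communication by exchanging only dual variables. We ask how many bits any algorithm must exchange in total. Consider $n$ players who share $m$ linear capacity constraints, whose actions in $\mathbb R^m$ are otherwise unconstrained, and whose costs and data depend only on their own actions. If their gradient operators are strongly monotone with condition number $\kappa$, then computing the variational equilibrium to small inverse-polynomial accuracy takes
$$\widetilde\Theta\big(m\cdot\min\{n+\sqrt n\,\kappa,\ nm\}\big)$$
bits. The lower bound holds for all randomized protocols, even with broadcast, unlimited interaction and exact knowledge of one's own cost. For general smooth, strongly monotone decision-dependent games with convex coupled constraints and polynomially bounded constants, learning the Nash equilibrium from payoffs to such accuracy takes $\widetilde\Theta(nm^2)$ bits in the worst case. We also give linear-quadratic games in which the Nash equilibrium costs $\widetilde O(nm)$ bits while the performatively stable equilibrium costs $\widetilde\Omega(nm^2)$. The main tool is a many-party inequality derived from the sharp Young and Hausdorff–Young inequalities.

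## 1 Introduction

Agents in markets and networks compete for limited resources, and their decisions often shift the data from which they learn (Perdomo et al., 2020). Yan & Cao (2024) model this as a decision-dependent game with coupled constraints and solve it by exchanging actions and multipliers. The SPADE algorithms (Anonymous, 2026) remove the actions from the messages: players learn from their own payoffs and send only $m$ dual variables per round. This makes each round cheaper, but leaves open how much communication the task itself requires.

Checking a proposed price vector takes about $m$ numbers per player. A cutting-plane method finds the right price after about $m$ checks, hence about $m^2$ numbers per player. In a large population one may hope to do better by consulting few players at each step. We determine when this is possible. The cost of finding the price matches the cost of checking it while $\kappa\le\sqrt n$. It then grows linearly in $\kappa$, and reaches $m^2$ bits per player at $\kappa=m\sqrt n$. Throughout, tildes hide polylogarithmic factors.

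| Work | Problem | Type of result | Cost |
|---|---|---|---|
| SPADE | games with coupled constraints | algorithm | $m$ reals per link in every round |
| Alistarh & Korhonen (2020) | sums of quadratics | lower bound, coordinator model | $\widetilde\Omega(nm)$ bits |
| Han et al. (2024) | finite-sum saddle problems | lower bound, linear-span methods | $\Omega(n+\sqrt n\kappa)$ oracle calls |
| **Theorems 1, 2** | local games (Assumption 1) | **both bounds, all protocols** | $\widetilde\Theta(m\min\{n+\sqrt n\kappa,nm\})$ bits |
| **Theorem 3** | general games (Assumption 2) | **both bounds, all protocols** | $\widetilde\Theta(nm^2)$ bits |

Table 1: The closest results. Our rows are for small inverse-polynomial accuracy, and the last row assumes polynomially bounded constants.

**Our contributions.**

1. **A lower bound for many players.** In §3.1 we prove the lower bound for games in which players interact only through the constraints. Splitting the players into two coalitions cannot give it, because two coalitions need only $\widetilde O(m^2)$ bits.
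2. **A matching algorithm.** In §3.2 we attain the bound, up to logarithms, for all such games, including nonlinear ones.
3. **Payoff-based learning.** In §3.3 we show that $\widetilde\Theta(nm^2)$ bits are necessary and sufficient for the Nash problem studied by SPADE, when its constants are polynomially bounded.
4. **Stability versus Nash.** Performative stability is usually regarded as the easier target. In §3.4 we show that it can need nearly $m$ times more communication.

**Related work.** Payoff-based learning in monotone games is studied by Bravo et al. (2018) and, with coupled constraints, by Tatarenko & Kamgarpour (2024). These works count rounds of play.

The bit complexity of convex optimization goes back to Tsitsiklis & Luo (1987), who proved a lower bound linear in the dimension and gave a cutting-plane protocol. Vempala et al. (2020) and Li et al. (2023) prove quadratic lower bounds for linear systems and regression. Their instances require exact solutions with long descriptions, whereas our prices need only $O(m\log(nm))$ bits. Ghadiri et al. (2024) solve polynomially conditioned least squares with $\widetilde O(nm+m^2)$ bits. Our result rules out a similar saving for nonsymmetric monotone problems.

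The expression $n+\sqrt n\kappa$ is the known oracle complexity of finite-sum saddle problems (Palaniappan & Bach, 2016; Han et al., 2024). Our algorithms adapt known methods: randomized primal–dual iteration (Zhang & Xiao, 2017; Chambolle et al., 2018) and the center-of-gravity method. The main new result is the lower bound. Its closest technical relatives are bounds for many-party norm estimation (Woodruff & Zhang, 2012) and two-party correlation estimation (Hadar et al., 2019). Chang et al. (2026) use imaginary correlations to prove Fourier inequalities on the cube.

## 2 Preliminaries

Player $j\in[n]$ chooses $\theta_j\in\Omega_j$ and has cost $J_j(\xi_j;\theta)$, where $\xi_j\sim\mathcal D_j(\theta)$. Its performative risk is $\mathrm{PR}_j(\theta)=\mathbb E J_j(\xi_j;\theta)$. The players share the constraint $g(\theta):=\sum_jg_j(\theta_j)\le0$ in $\mathbb R^m$. We write $\mathrm i=\sqrt{-1}$.

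The Nash equilibrium (NE) and the performatively stable equilibrium (PSE) correspond to the operators
$$F_j^{\rm NE}(\theta)=\nabla_{\theta_j}\mathrm{PR}_j(\theta),\qquad F_j^{\rm PSE}(\theta)=\mathbb E_{\xi_j\sim\mathcal D_j(\theta)}\nabla_{\theta_j}J_j(\xi_j;\theta).$$

**Definition 1 (Variational equilibrium).** For either operator $F$, an equilibrium is a profile $\theta^*$ with a common price $\lambda^*\ge0$ such that
$$0\in F_j(\theta^*)+\nabla g_j(\theta_j^*)^\top\lambda^*+N_{\Omega_j}(\theta_j^*)\ \ \forall j,\qquad g(\theta^*)\le0,\qquad\langle\lambda^*,g(\theta^*)\rangle=0 .$$

**Definition 2 (Protocol).** Players write bits on a board that all can read, using public and private coins. The board and the public coins determine who writes next and when the protocol stops. All rules are measurable, and local computation is free. The *cost* is the worst-case total number of bits written. A protocol is *$\varepsilon$-accurate* if, on every instance, with probability at least $2/3$ every player outputs $\hat\theta_j$ with $\|\hat\theta_j-\theta_j^*\|\le\varepsilon$.

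Any scheduled exchange of finite messages over a graph is such a protocol.

### 2.1 Standing assumptions

We consider two classes of games.

**Assumption 1 (Local games).** $\Omega_j=\mathbb R^m$ and $g_j(\theta_j)=\theta_j$. The operator $F_j$ depends only on $\theta_j$ and is known to player $j$ alone. It is $1$-Lipschitz and $(1/\kappa)$-strongly monotone, and $\|F_j(0)\|\le1$.

Here $\theta_j$ is the player's use of the resources in excess of an equal share. The operator need not be a gradient. For instance, take $J_j=\frac12\|\theta_j\|^2+\langle\xi_j,\theta_j\rangle$ and $\mathcal D_j(\theta_j)=\mathcal N(F_j(\theta_j)/\kappa-\theta_j,I)$. The PSE operator is then $F_j/\kappa$. The sensitivity of $\mathcal D_j$ is at most $\sqrt{1-\kappa^{-2}}$, which is below the single-player retraining threshold of Perdomo et al. (2020).

Define the demand $x_j(\lambda)=F_j^{-1}(-\lambda)$ and its average $\bar x$. For differences between any two prices,
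$$-\langle\Delta x_j,\Delta\lambda\rangle\ge\max\{\alpha\|\Delta\lambda\|^2,\ \|\Delta x_j\|^2/\kappa\},\qquad\alpha=1/\kappa. \tag{1}$$
If $F_j$ is a gradient, cocoercivity gives (1) with $\alpha=1$. By (1), the equilibrium exists and is unique, $x_j$ is $\kappa$-Lipschitz, and $\|\lambda^*\|\le\kappa\|\bar x(0)\|\le\kappa^2$.

**Assumption 2 (General games).** Each $\Omega_j$ is compact and convex and contains a known ball. The operator $F^{\rm NE}$ is $\mu$-strongly monotone and Lipschitz on $\prod_j\Omega_j$. Each $g_j$ is convex, differentiable and Lipschitz, and is known to player $j$. An equilibrium price satisfies $\|\lambda^*\|\le\Lambda$. In each round of play, player $j$ observes only its realized cost, whose second moment is bounded. A known number $\Xi\ge2$ bounds $n$, $m$, $1/\mu$, $\Lambda$, the dimensions, the norms of the actions, the inverse radii of the balls, the Lipschitz constants, $\sup\|g_j\|$ and the second moments.

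This covers the setting in which SPADE-NE is analyzed.

## 3 Main algorithms and results

### 3.1 A lower bound for all protocols

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $m\ge1$, $\kappa\ge1$ and $\varepsilon\le10^{-3}n^{-1}m^{-3/2}$. Every $\varepsilon$-accurate protocol for the games of Assumption 1 has cost at least*
$$\frac{c\,m\,\min\{n+\sqrt n\,\kappa,\ nm\}}{\log^5(2nm)} .$$
*This holds even if every $F_j$ is affine, with symmetric part between $I/\kappa'$ and $32I/\kappa'$, where $\kappa'=\min\{\kappa,m\sqrt n\}$.*

In a local game each player can simulate its own payoffs. The bound therefore applies to payoff-based algorithms, however long they play.

**Proof idea.** Give each player an independent Gaussian matrix of order $N\approx m/4$, and let $H$ be their normalized sum. We construct games whose equilibrium prices apply a resolvent of $H$ to a chosen vector. Solving about $m\sqrt n/\kappa$ of them yields a bounded, nearly unbiased estimate of $(e^{\mathrm itH})_{11}$ for some $t\approx\sqrt N$.

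Now give the two halves of the population an *imaginary* correlation $\mathrm i\omega$. The mean of $(e^{\mathrm itH})_{11}$ is a Laguerre function, and it grows like $e^{\Omega(N\omega)}$, up to polynomial factors. The mean output of a $C$-bit protocol grows at most like $e^{O(\omega^2C/n)}$. The division by $n$ comes from the sharp Young inequality. Taking $\omega\approx(\log N)/N$ shows that the estimate needs $\Omega(nN^2/\log N)$ bits. Appendices A and B give the proof. ∎

### 3.2 A matching algorithm

Player 1 acts as coordinator. Set
$$a=\frac\alpha2,\quad K=n+3\sqrt{n\kappa/\alpha},\quad A=2aK,\quad B=\frac1{aK},\quad\rho=\frac K{K+1},$$
and let $y_j(p)=x_j(p)+ap$. The coordinator stores a price $\lambda$, the last report $u_j$ of each player, and the last change $e$. All start at zero. Writing $\bar u$ for the average report, **Algorithm 1** repeats the following steps.
$$
\begin{aligned}
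&\text{(price)}&&\lambda^+=\big[(A\lambda+\bar u+\rho e)/(A+a)\big]_+,\\
&\text{(response)}&&\text{a uniformly drawn player }j\text{ solves }p=\lambda^++B(y_j(p)-u_j)\text{ and reports }u_j^+=y_j(p),\\
&\text{(memory)}&&e^+=u_j^+-u_j,\ \text{ and the other reports are unchanged.}
\end{aligned}
$$
At the end the coordinator announces $\lambda$, and player $j$ outputs $x_j(\lambda)$. For $\kappa>m\sqrt n$ we use the cutting-plane method of Lemma 3 instead.

**Theorem 2.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is an $\varepsilon$-accurate protocol of cost*
$$O\big(m\,\min\{n+\sqrt n\,\kappa,\ nm\}\,\log^2(2nm\kappa/\varepsilon)\big),$$
*in which all messages go to or from player 1. If every $F_j$ is a gradient, $\sqrt n\,\kappa$ can be replaced by $\sqrt{n\kappa}$.*

The proof is in Appendix C.

### 3.3 Payoff-based learning in general games

**Theorem 3.**

*(a) Under Assumption 2, on any connected graph and for any $\varepsilon\in(0,1)$, there is an $\varepsilon$-accurate payoff-based algorithm for the NE. It plays $\mathrm{poly}(\Xi/\varepsilon)$ rounds and sends $O(m^2\log^2(\Xi/\varepsilon))$ bits over each edge of a spanning tree, and nothing else.*

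*(b) Let $n\ge4$ be even, let $m$ be a multiple of $4$, and let $\varepsilon\le10^{-3}n^{-1}m^{-3/2}$. Every $\varepsilon$-accurate algorithm needs $\Omega(nm^2/\log^5(2nm))$ bits on some game satisfying Assumption 2 with $\Xi=\mathrm{poly}(n,m)$.*

The proof is in Appendix C. The games in (b) are quadratic and have no performative effect. Their NE and PSE coincide, and they satisfy all the standing assumptions of SPADE.

### 3.4 Stability can cost more than Nash

**Corollary 1.** *For $n\ge2$ and $\varepsilon=10^{-3}n^{-1}m^{-3/2}$, there is a family of linear-quadratic decision-dependent games, each with a unique variational NE and PSE, such that the NE has an $\varepsilon$-accurate protocol of cost $O(nm\log^2(2nm))$, while every $\varepsilon$-accurate protocol for the PSE costs $\Omega(nm^2/\log^5(2nm))$.*

*Proof.* Let $\kappa=m\sqrt n$, and let $F_j(\theta_j)=M_j\theta_j+c_j$ range over the affine instances of Theorem 1. Put
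$$J_j=\frac{\|\theta_j\|^2}{2\kappa}+\langle\xi_j,\theta_j\rangle,\qquad\mathcal D_j(\theta_j)=\mathcal N\big(F_j(\theta_j)-\theta_j/\kappa,\ I\big).$$
The PSE operator is $F_j$, so Theorem 1 applies. The NE operator is $(M_j+M_j^\top-I/\kappa)\theta_j+c_j$, whose matrix has eigenvalues in $[1/\kappa,63/\kappa]$. After the substitution $\theta_j=(\kappa/64)\theta_j'$ it satisfies Assumption 1 with condition number $64$. Now apply Theorem 2. ∎

**Conclusion.** For local games, we have determined the communication cost up to logarithms, jointly in the number of players, the number of constraints and the condition number. For general games we have determined its worst case. The logarithmic factors remain open, including the exact dependence on $\log(1/\varepsilon)$. We have not optimized the number of rounds in Theorem 3(a).

## A Auxiliary lemmas

Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$, and let $\hat f(\eta)=\int f(x)e^{\mathrm i\langle\eta,x\rangle}dx$. Primes on exponents denote Hölder conjugates. We use two published facts.

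**Fact 1** (Beckner, 1975; Brascamp & Lieb, 1976). Let $1<q\le2$. The ratio $\|\hat f\|_{q'}/\|f\|_q$ is maximized by $f=\gamma$. If $1<r<\infty$ and $k/q'=1/r'$, then $\|f_1*\cdots*f_k\|_r/\prod_j\|f_j\|_q$ is maximized by $f_1=\dots=f_k=\gamma$.

A *GUE matrix* is a standard Gaussian vector in the space of $N\times N$ Hermitian matrices with inner product $\operatorname{tr}(XY)$. This space has dimension $D=N^2$.

**Fact 2** (Haagerup & Thorbjørnsen, 2003; Aubrun & Szarek, 2017, Chapter 6). A GUE matrix $H$ satisfies $\mathbb P(\|H\|>3\sqrt N)\le2e^{-N/2}$ and
$$\mathbb E\operatorname{tr}e^{\mathrm itH}=e^{-t^2/2}L(t^2),\qquad L(u)=\sum_{s=0}^{N-1}\binom N{s+1}\frac{(-u)^s}{s!}.$$
Here $L$ is the Laguerre polynomial $L_{N-1}^{(1)}$.

**Lemma 1 (Many-party inequality).** *Let players $1,\dots,2k$ hold independent standard Gaussian vectors $X_j\in\mathbb R^D$, and let any other players have fixed inputs. Put $U=k^{-1/2}\sum_{j\le k}X_j$ and $V=k^{-1/2}\sum_{k<j\le2k}X_j$. Let $\varphi$ be a complex function of the board and public coins of a protocol of cost $C$. For $0<\omega\le1$,*
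$$\big|\mathbb E\big[\varphi\,e^{\mathrm i\omega\langle U,V\rangle}\big]\big|\le\|\varphi\|_\infty\,(1+\omega^2)^{-D/2}\,2^{C\omega^2/k}.$$

*Proof.* By averaging, we may fix all coins. The transcripts then partition the inputs into at most $2^C$ product sets $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_{2k}$, and $\varphi$ is constant on each.

Set $r=1+\omega^2$ and $q'=kr'$, so that $1<q\le2$. With $f_j=\mathbf 1_{\mathcal R_j}\gamma$, Hölder's inequality gives
$$
\big|\mathbb E[\mathbf 1_{\mathcal R}e^{\mathrm i\omega\langle U,V\rangle}]\big|
=\Big|\int(f_1*\cdots*f_k)(u)\prod_{j>k}\hat f_j\Big(\frac{\omega u}k\Big)du\Big|
\le\|f_1*\cdots*f_k\|_r\prod_{j>k}\Big\|\hat f_j\Big(\frac{\omega\,\cdot}k\Big)\Big\|_{q'} .
$$
When every $f_j=\gamma$, this is an equality. Indeed, $(\gamma^{*k})^r$ and $\hat\gamma(\omega\cdot/k)^{q'}$ are both proportional to $e^{-r\|u\|^2/(2k)}$, because $\omega^2r'=r$. In that case the common value is $\mathbb Ee^{-\omega^2\|U\|^2/2}=(1+\omega^2)^{-D/2}$.

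Applying Fact 1 to each factor therefore bounds the right side by
$$(1+\omega^2)^{-D/2}\prod_{j=1}^{2k}\frac{\|f_j\|_q}{\|\gamma\|_q}=(1+\omega^2)^{-D/2}\,\nu(\mathcal R)^{1/q},$$
where $\nu$ is the probability measure $\mathcal N(0,I/q)^{\otimes2k}$. The sets $\mathcal R$ form a partition, so Hölder's inequality gives $\sum_{\mathcal R}\nu(\mathcal R)^{1/q}\le2^{C/q'}$. Finally, $1/q'\le\omega^2/k$. ∎

**Lemma 2 (Growth off the real axis).** *Let $N\ge16$ and $w(u)=ue^{-u/2}L(u)$. There is $x_0\in[N/2,N]$ such that $|w(x_0+\mathrm iy)|\ge e^{y/3}/(3\sqrt2)$ for all $0\le y\le x_0$.*

*Proof.* Laguerre's equation $uL''+(2-u)L'+(N-1)L=0$ becomes
$$w''+Qw=0,\qquad Q(u)=N/u-1/4 .$$
On $[N/2,N]$ we have $Q\ge3/4$. Sturm comparison gives two zeros of $w$ in this interval, and Rolle's theorem gives a point $x_0$ with $w'(x_0)=0$.

On $(0,N]$ the function $w^2+(w')^2/Q$ has derivative $-Q'(w')^2/Q^2\ge0$. Hence $|w(x_0)|\ge|w(1/N)|$. At $u=1/N$ the series for $L$ alternates, and each term is at most half the previous one in modulus. So $L(1/N)\ge N/2$, and $|w(x_0)|\ge1/3$.

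Let $G(y)=|w(x_0+\mathrm iy)|^2$. For $0\le y\le x_0$ we have $\operatorname{Re}Q(x_0+\mathrm iy)\ge N/(2x_0)-1/4\ge1/4$. Thus
$$G''=2|w'|^2+2(\operatorname{Re}Q)\,G\ge G/2,\qquad G'(0)=0 .$$
By comparison, $G(y)\ge G(0)\cosh(y/\sqrt2)\ge e^{2y/3}/18$. ∎

**Proposition 2.** *Let $N$ be larger than an absolute constant, and set $y_0=18\log N$. There is $t\in[\sqrt{N/2},\sqrt{2N}]$ with the following property. Let $2k$ players hold independent GUE matrices $H_j$, let any other players have fixed inputs, and put $H=(2k)^{-1/2}\sum_jH_j$. Suppose that a protocol of cost $C$ determines a public value $\varphi$ with $|\varphi|\le N^2$ and*
$$\mathbb E\,\big|\,\mathbb E[\varphi\mid H_1,\dots,H_{2k}]-(e^{\mathrm itH})_{11}\big|\le e^{-2y_0^2}. \tag{2}$$
*Then $C\ge kN^2/(1296\log N)$.*

*Proof.* Take $x_0$ from Lemma 2, and set $\omega=y_0/x_0$ and $t^2=x_0(1+\omega^2)$. For large $N$ we have $\omega\le1$. Write $h(H)=(e^{\mathrm itH})_{11}$. For $\operatorname{Re}s>0$ define the holomorphic function
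$$\mathcal M(s)=s^{D/2}\,\mathbb E\big[h(H)e^{(1-s)\operatorname{tr}H^2/2}\big].$$
For real $s$ it equals $\mathbb Eh(H/\sqrt s)$. By unitary invariance and Fact 2,
$$\mathcal M(s)=\frac{w(u)}{Nu},\qquad u=t^2/s .$$
This identity extends to $\operatorname{Re}s>0$ by analytic continuation. At $s=1-\mathrm i\omega$ we have $u=x_0+\mathrm iy_0$. Lemma 2 then gives
$$|\mathcal M(1-\mathrm i\omega)|\ge\frac{e^{y_0/3}}{6N^2}=\frac{N^4}6 .$$

With $U,V$ as in Lemma 1, the matrices $H=(U+V)/\sqrt2$ and $\tilde H=(U-V)/\sqrt2$ are independent GUE matrices, and $\langle U,V\rangle=(\operatorname{tr}H^2-\operatorname{tr}\tilde H^2)/2$. Integrating out $\tilde H$ yields
$$\mathbb E\big[h(H)e^{\mathrm i\omega\langle U,V\rangle}\big]=(1+\omega^2)^{-D/2}\,\mathcal M(1-\mathrm i\omega).$$
Since $\omega\le2y_0/N$, we have $(1+\omega^2)^{D/2}\le e^{2y_0^2}$. Combining this with (2) and Lemma 1,
$$N^4/6\le N^2\,2^{C\omega^2/k}+1 .$$
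For large $N$ this forces $C\omega^2/k\ge\log N$. Substituting $\omega\le36(\log N)/N$ proves the claim. ∎

## B Proof of Theorem 1

Let $\mathcal P$ be an $\varepsilon$-accurate protocol of cost $C$, and write $\ell=\log(2nm)$. The class of games grows with $\kappa$, so we may replace $\kappa$ by $\kappa'$ and assume $\kappa\le m\sqrt n$. It suffices to prove
$$C\ge nm/3\qquad\text{and}\qquad C=\Omega(m\sqrt n\,\kappa/\ell^5).$$
In all our instances $\lambda^*=-F_j(\theta_j^*)$. Whenever $\mathcal P$ succeeds, every player therefore knows $\lambda^*$ to within $\varepsilon$.

**Step 1: the linear bound.** Let $F_j(\theta_j)=\theta_j/\kappa-c_j$, with the $c_j$ independent and uniform on $\{0,1,2,3\}^m/(3\sqrt m)$. Then $\lambda^*=n^{-1}\sum_jc_j$. Distinct values of $\lambda^*$ are more than $2\varepsilon$ apart.

Fix $j$, and condition on all coins and all other inputs. Another player's output is now a function of the transcript, and it reveals $c_j$ with probability at least $2/3$ on average. By Fano's inequality, the transcript has conditional entropy at least $4m/3-1\ge m/3$. Under this conditioning, the bits written by player $j$ are a prefix-free encoding of the transcript. So player $j$ writes at least $m/3$ bits in expectation, and $C\ge nm/3$.

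Let $A_0$ be a large absolute constant. If $m\le A_0\ell$ or $\kappa\le A_0\sqrt n$, the second bound follows from the first. We assume that neither holds, and set
$$N=\lfloor m/4\rfloor,\qquad k=\lfloor n/2\rfloor,\qquad R=3\sqrt N,\qquad\delta=32/\kappa .$$
Then $N$ is large, $\log n\le N/4$ and $\delta\le1$.

Take $H_j$, $H$, $t$ and $y_0$ from Proposition 2, with $H_n=0$ if $n$ is odd. By Fact 2, outside an event of probability $4e^{-N/4}$,
$$\|H\|\le R\quad\text{and}\quad\|H_j\|\le R\ \text{ for all }j. \tag{3}$$
We analyze the construction on the event (3). A player whose matrix is too large uses zero in its place.

Let $S_j$ and $S$ be the real symmetric $2N\times2N$ matrices that represent $H_j$ and $H$ on $\mathbb C^N\cong\mathbb R^{2N}$. This representation preserves norms. It also gives $(e^{\mathrm itS})_{11}=(e^{\mathrm itH})_{11}$, since $\cos(tH)$ and $\sin(tH)$ have real diagonals.

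**Step 2: a price is a resolvent.** Let $E\in[-2R,2R]$ and a unit vector $v\in\mathbb C^{2N}\cong\mathbb R^{4N}$ be public. Fix numbers $\sigma_j\in\{-1,1,2\}$ with sum zero. Player $j$ forms
$$T_j=\sigma_jI+\frac{S_j-(\sqrt{2k}/n)EI}{6R},\qquad Z_j=\delta I+\mathrm iT_j,\qquad F_j(\theta_j)=\frac14Z_j^{-1}\Big(\theta_j-\frac{\delta v}{\sqrt m}\Big)-\lambda^0 .$$
Here all $4N$ real coordinates of $\lambda^0$ equal $1/(2\sqrt m)$. On the remaining $m-4N$ coordinates, let $F_j$ be multiplication by $1/\kappa$. These coordinates play no further role.

The eigenvalues of $T_j$ have modulus in $[1/2,5/2]$. So $\frac14Z_j^{-1}$ is normal, has norm at most $1/2$, and has symmetric part between $\delta I/32=I/\kappa$ and $\delta I=32I/\kappa$. Also $\|F_j(0)\|\le1$. Thus $F_j$ is an admissible instance.

Its demand is $x_j(\lambda)=\delta v/\sqrt m-4Z_j(\lambda-\lambda^0)$, and
$$\sum_jZ_j=n\delta\big(I+\mathrm i\tau(S-E)\big),\qquad\tau=\frac{\sqrt{2k}\,\kappa}{192\,Rn}.$$
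Put $W=(I+\mathrm i\tau(S-E))^{-1}$, so that $\|W\|\le1$. Total demand vanishes at
$$\lambda^0+\frac{Wv}{4\sqrt m}.$$
This vector is nonnegative, so it equals $\lambda^*$.

After running $\mathcal P$, player 1 can therefore post $O(m\ell)$ bits describing a vector $\hat w$ with $\|\hat w\|\le2$ such that, with probability at least $2/3$,
$$\|\hat w-Wv\|\le\frac1{64Rt}. \tag{4}$$
Indeed, $4\sqrt m\,\varepsilon\le1/(128Rt)$, and the other half of the error is left for rounding. Our assumptions on $\kappa$ give
$$1/R\le\tau\le t,\qquad t/\tau=O(m\sqrt n/\kappa). \tag{5}$$

**Step 3: approaching the spectrum.** Let $\Gamma$ be the boundary of the rectangle with corners $\pm2R\pm\mathrm i/t$. For $z\in\Gamma$ we have $\|(S-z)^{-1}\|\le t$ and $\|S-z\|\le4R$. We show how to compute $((S-z)^{-1})_{11}$ for a public $z\in\Gamma$. Since $S$ is real, conjugation lets us assume $\operatorname{Im}z\ge0$.

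Set $E=\operatorname{Re}z$, $z_0=E+\mathrm i/\tau$ and $\chi=\tau/(4t)$. Then $(S-z_0)^{-1}=\mathrm i\tau W$, and
$$\|I-(S-z)(S-z_0)^{-1}\|=|z-z_0|\,\|(S-z_0)^{-1}\|\le1-\chi. \tag{6}$$
On the top side of $\Gamma$, the middle expression is at most $1-\tau/t$. On the vertical sides it is at most $(1+\tau^2R^2)^{-1/2}\le2^{-1/2}$. Both bounds imply (6), by (5).

Let $\Delta=e^{-3y_0^2}$ and $\zeta=\chi\Delta/8$. The players maintain public vectors $x$ and $r$ with
$$\|r-(e_1-(S-z)x)\|\le\zeta ,$$
starting from $x=0$ and $r=e_1$. While $\|r\|>\Delta$, they make the following trial.

1. Run Step 2 with $v=r/\|r\|$ and fresh coins, and set $x'=x+\mathrm i\tau\|r\|\hat w$.
2. Each player posts $S_jx'$ to accuracy $\zeta/n$. This gives a vector $r'$ within $\zeta$ of $e_1-(S-z)x'$.
3. Replace $(x,r)$ by $(x',r')$ if $\|r'\|\le(1-\chi/2)\|r\|$.

Throughout, $\|r\|\le1$, $\|x\|\le3t$ and $\|x'\|\le5t$. A trial therefore costs $C+O(nm\ell^2)$ bits. If (4) holds, then (6) gives
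$$\|r'\|\le(1-\chi)\|r\|+\frac{4R\tau}{64Rt}\|r\|+2\zeta\le(1-\chi/2)\|r\| .$$
So each trial is accepted with conditional probability at least $2/3$.

After $s=\lceil6y_0^2/\chi\rceil$ acceptances we have $\|r\|\le\Delta$. By Hoeffding's inequality, $6s$ trials suffice except with probability $e^{-3s}\le\Delta$. On completion,
$$\big|x_1-((S-z)^{-1})_{11}\big|\le2t\Delta .$$
The players abort if they exceed $6s$ trials or the stated message lengths.

**Step 4: the estimate.** Draw $z$ uniformly from $\Gamma$ with public coins, and let $\vartheta(z)$ be the counterclockwise unit tangent. Cauchy's formula gives
$$(e^{\mathrm itS})_{11}=\mathbb E_z\Big[-\frac{|\Gamma|\,\vartheta(z)e^{\mathrm itz}}{2\pi\mathrm i}\,((S-z)^{-1})_{11}\Big].$$
The prefactor has modulus at most $4R$. Define $\varphi$ by substituting the result of Step 3 for the resolvent entry. Set $\varphi=0$ after an abort or if its modulus would exceed $N^2$. The latter does not happen on a completed run satisfying (3), because $4R\cdot3t\le N^2$.

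The left side of (2) is at most
$$8Rt\Delta+2N^2\big(\Delta+4e^{-N/4}\big),$$
which is less than $e^{-2y_0^2}$ for large $N$. Proposition 2 now yields
$$6s\,\big(C+O(nm\ell^2)\big)=\Omega(nm^2/\ell).$$
By (5), $s=O(\ell^2m\sqrt n/\kappa)$. By Step 1, $C+O(nm\ell^2)=O(C\ell^2)$. Hence $C=\Omega(m\sqrt n\,\kappa/\ell^5)$. ∎

## C Proofs of Theorems 2 and 3

**Lemma 3 (Cutting planes).** *Let $\Phi$ be $a_0$-strongly monotone and $b_0$-Lipschitz on $\mathcal Q=[0,\Lambda]^m$. Let $\lambda^\circ\in\mathcal Q$ satisfy $\langle\Phi(\lambda^\circ),\lambda-\lambda^\circ\rangle\ge0$ for all $\lambda\in\mathcal Q$. Let $P\ge2$ bound $m$, $\Lambda$, $1/a_0$, $b_0$, $\|\Phi(0)\|$ and $1/\eta$. Then $O(m\log P)$ evaluations of $\Phi$, each to accuracy $P^{-O(1)}$, determine $\lambda^\circ$ to within $\eta$.*

*Proof.* Let $\zeta$ be a sufficiently large power of $1/P$, and start from $\mathcal Q_0=\mathcal Q$. At the centroid $\lambda_s$ of $\mathcal Q_{s-1}$, obtain $\phi_s$ within $\zeta$ of $\Phi(\lambda_s)$. Stop if $\phi_s=0$. Otherwise set
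$$\mathcal Q_s=\mathcal Q_{s-1}\cap\{\lambda:\langle\phi_s,\lambda-\lambda_s\rangle\le0\}.$$
Each cut multiplies the volume by at most $1-1/e$ (Grünbaum, 1960).

Within $O(m\log(1/\zeta))$ steps, either we stop or some point of $\lambda^\circ+\zeta(\mathcal Q-\lambda^\circ)$ is removed. In both cases there are an index $s$ and a point $\lambda'$ of this set with $\langle\phi_s,\lambda'-\lambda_s\rangle\ge0$. Thus
$$a_0\|\lambda_s-\lambda^\circ\|^2\le\langle\Phi(\lambda_s),\lambda_s-\lambda^\circ\rangle\le P^{O(1)}\zeta .$$
The residual $\operatorname{res}(\lambda)=\|\lambda-\Pi_{\mathcal Q}(\lambda-\Phi(\lambda))\|$ satisfies
$$\frac{\operatorname{res}(\lambda)}{2+b_0}\le\|\lambda-\lambda^\circ\|\le\frac{1+b_0}{a_0}\operatorname{res}(\lambda)$$
(Facchinei & Pang, 2003, Theorem 2.3.3). Each $\phi_s$ determines $\operatorname{res}(\lambda_s)$ to within $\zeta$. Return the query with the smallest estimated residual. ∎

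**Proof of Theorem 2.** Let $P=2nm\kappa/\varepsilon$. It suffices to announce $\lambda^*$ to within $\varepsilon/\kappa$, since each $x_j$ is $\kappa$-Lipschitz.

Apply Lemma 3 to $\Phi=-\bar x$ with $\Lambda=\kappa^2$. Each evaluation costs $O(nm\log P)$ bits, so the total is $O(nm^2\log^2P)$. It remains to show that Algorithm 1 costs $O(mK\log^2P)$.

By (1), $\|\Delta y_j\|\le\frac32\|\Delta x_j\|$ and $-\langle\Delta y_j,\Delta\lambda\rangle\ge\|\Delta x_j\|^2/(2\kappa)$. Hence
$$-\langle\Delta y_j,\Delta\lambda\rangle\ge\beta\|\Delta y_j\|^2,\qquad\beta=\frac2{9\kappa}. \tag{7}$$
In particular the response equation has a unique solution, and $u_j^+$ is $(1/B)$-Lipschitz in $\lambda^+$.

Write $\tilde\lambda=\lambda-\lambda^*$, $\tilde u_j=u_j-y_j(\lambda^*)$ and $Y=\sum_j\|\tilde u_j\|^2$. Let $\tilde u$ be the average of the $\tilde u_j$. Define
$$\Psi=(a+A/2)\|\tilde\lambda\|^2+(\beta+B/2)Y+(B/2)\|e\|^2+\langle e,\tilde\lambda\rangle .$$
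Since $AB=2$, we have $\Psi\ge a\|\tilde\lambda\|^2+\beta Y+(B/4)\|e\|^2$. Thus $\sqrt\Psi$ is a norm of the error.

The vector $\bar u+\rho e-a\lambda^+-A(\lambda^+-\lambda)$ is normal to $\mathbb R^m_+$ at $\lambda^+$, and $\bar x(\lambda^*)$ is normal to it at $\lambda^*$. Monotonicity of the normal cone gives
$$(a+\tfrac A2)\|\tilde\lambda^+\|^2-\tfrac A2\|\tilde\lambda\|^2+\tfrac A2\|\lambda^+-\lambda\|^2\le\langle\tilde u+\rho e,\tilde\lambda^+\rangle .$$
Applying (7) to the prices $p=\lambda^++Be^+$ and $\lambda^*$ gives
$$(\beta+\tfrac B2)\|\tilde u_j^+\|^2-\tfrac B2\|\tilde u_j\|^2+\tfrac B2\|e^+\|^2\le-\langle\tilde u_j^+,\tilde\lambda^+\rangle .$$
The price $\lambda^+$ is fixed before $j$ is drawn, and
$$\mathbb E\tilde u_j^+=\tilde u+\mathbb Ee^+,\qquad\mathbb E\|\tilde u_j\|^2=Y/n,\qquad\mathbb E\|\tilde u_j^+\|^2=\mathbb EY^+-(1-1/n)Y .$$
Add the two inequalities, take expectations, and use
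$$\rho\langle e,\lambda^+-\lambda\rangle\le\tfrac A2\|\lambda^+-\lambda\|^2+\tfrac\rho{2A}\|e\|^2 .$$
The result is
$$\mathbb E\Psi^+\le\tfrac A2\|\tilde\lambda\|^2+\big(\beta+\tfrac B2-\tfrac\beta n\big)Y+\tfrac\rho{2A}\|e\|^2+\rho\langle e,\tilde\lambda\rangle\le\rho\Psi .$$
The last step holds because $A/2=\rho(a+A/2)$, $AB\ge1$, and
$$n+\frac{nB}{2\beta}=n+\frac{9n\kappa}{2\alpha K}\le K .$$

Now round each message to accuracy $\zeta$. This perturbs one step by $P^{O(1)}\zeta$ in the norm $\sqrt\Psi$. By Minkowski's inequality, after $s$ steps,
$$(\mathbb E\Psi_s)^{1/2}\le\rho^{s/2}\Psi_0^{1/2}+2(K+1)P^{O(1)}\zeta,\qquad\Psi_0\le P^{O(1)} .$$
Take $\zeta$ to be a sufficiently large power of $1/P$, and run $O(K\log P)$ steps. By Markov's inequality and a union bound, with probability at least $2/3$ the final price is accurate and all messages have norm $P^{O(1)}$. Abort if a message is larger. Each step then costs $O(m\log P)$ bits.

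Finally, $K=n+3\sqrt n\,\kappa$ when $\alpha=1/\kappa$, and $K=n+3\sqrt{n\kappa}$ when $\alpha=1$. ∎

**Proof of Theorem 3(a).** For $\lambda\ge0$, let $\theta(\lambda)$ be the NE of the game with costs $\mathrm{PR}_j+\langle\lambda,g_j\rangle$ and no shared constraint. Adding the variational inequalities at two prices and using convexity of $g$ gives
$$\mu\|\theta(\lambda)-\theta(\lambda')\|^2\le-\langle\lambda-\lambda',\,g(\theta(\lambda))-g(\theta(\lambda'))\rangle. \tag{8}$$
Hence $\theta(\cdot)$ is $\Xi^{O(1)}$-Lipschitz. For $\delta_0\in(0,1]$, the map $\Phi(\lambda)=\delta_0\lambda-g(\theta(\lambda))$ is $\delta_0$-strongly monotone and $\Xi^{O(1)}$-Lipschitz.

Let $\lambda^\circ$ be its solution on $[0,\Lambda]^m$, as in Lemma 3. By (8) and the conditions defining $\lambda^\circ$ and $\lambda^*$,
$$\mu\|\theta(\lambda^\circ)-\theta^*\|^2\le\delta_0\langle\lambda^\circ,\lambda^*-\lambda^\circ\rangle\le\delta_0\Lambda^2 .$$
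Choose $\delta_0=\varepsilon^2/(4\Xi^3)$, so that $\|\theta(\lambda^\circ)-\theta^*\|\le\varepsilon/2$.

The players can evaluate $\theta(\lambda)$ without messages. They hold $\lambda$ fixed and run projected gradient play with SPADE-NE's one-point estimator of radius $\sigma$. This estimator has bias $\Xi^{O(1)}\sigma$ and second moment $\Xi^{O(1)}\sigma^{-2}$ (Anonymous, 2026, equations (71)–(73)). With step size $\sigma^3$, the mean squared error $\mathcal E_s$ obeys
$$\mathcal E_{s+1}\le(1-2\mu\sigma^3)\mathcal E_s+\Xi^{O(1)}\sigma^4 .$$
Thus $\mathcal E_s\le\Xi^{O(1)}\sigma$ after $\mathrm{poly}(\Xi/\sigma)$ rounds.

The root of a spanning tree now runs Lemma 3. For each query it sends the rounded price down the tree, the players learn $\theta(\lambda)$, and rounded partial sums of the $g_j$ travel back up. Each query costs $O(m\log(\Xi/\varepsilon))$ bits per edge. At the end the players learn $\theta(\lambda)$ for the returned price and output it. If $\sigma$ is a sufficiently large power of $\varepsilon/\Xi$, Markov's inequality and a union bound make all evaluations accurate with probability at least $2/3$. ∎

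**Proof of Theorem 3(b).** Use the instances of Appendix B with $n/2$ parties and $\kappa=m\sqrt{n/2}$. Each $T_j$ is real symmetric, so $\frac14Z_j^{-1}=P_j+\mathrm iQ_j$ with $P_j,Q_j$ real symmetric and $P_j\succ0$. Split $\theta_j=(u,v)\in\mathbb R^{m/2}\times\mathbb R^{m/2}$. Then $F_j$ is the Nash operator of two players whose costs are, up to linear terms,
$$\tfrac12u^\top P_ju-u^\top Q_jv\qquad\text{and}\qquad\tfrac12v^\top P_jv+v^\top Q_ju .$$
The instances of Step 1 have the same form with $Q_j=0$. One player of each pair uses the first $m/2$ resources, and the other uses the rest.

Restrict every action to the ball of radius $3\kappa^3$. This leaves the equilibrium unchanged, since $\|\theta_j^*\|\le\kappa(1+\kappa^2)$. The resulting $n$-player game satisfies Assumption 2 with $\Xi=\mathrm{poly}(n,m)$.

Party $j$ can simulate both of its players and their payoffs. An $\varepsilon$-accurate algorithm for these games thus gives a $\sqrt2\,\varepsilon$-accurate protocol for $n/2$ parties at the same cost. Theorem 1 applies and gives the claimed bound. ∎
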